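# A Diameter-Free Iteration Bound for Path-Formulated Gradient Projection Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds are derived for the number of iterations that path formulated gradient projection needs to bring the $M/M/1$ routing cost within a fraction $\epsilon$ of its minimum. Antonio, Tsai and Huang stated a bound that is, in the worst case, exponential in $d^2/\epsilon$, where $d$ is the network diameter. Here the origin-destination pairs may update in any order and with outdated link flows. A parameter $\nu\ge1$ bounds, in units of link capacity, the demand of the pairs that can alter a link without seeing one another's changes.

Suppose that the step on each path is scaled by its flow, and that link utilizations are at most $\rho<1$ along the run and at the optimum. Then $O\big(\nu(1-\rho)^{-2}(1/\epsilon+\log(1+E^{(0)}))\big)$ iterations suffice on every network, where $E^{(0)}$ is the initial relative error. The order $\nu/\epsilon$ is optimal. If only the initial and optimal utilizations are bounded, modified link lengths give the same bound times the logarithm of the number of links. With the usual second derivative scaling the diameter also disappears, but a dependence on the number of active paths remains. An example shows that the earlier bound does not hold as stated.

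## I. INTRODUCTION AND PROBLEM FORMULATION

### A. Basics

A path formulated routing algorithm repeatedly moves traffic from the paths in use to a path of least marginal delay. Its value in a large network depends on how the number of repetitions grows with the network.

Antonio, Tsai and Huang [1] studied this question for the gradient projection algorithm of Bertsekas [2]. Their main theorem asserts that the iteration count depends on the number of nodes only through the diameter. Their bound is exponential in $d^2/\epsilon$ unless the number of active paths is assumed to grow slowly. It also requires synchronous iterations and a utilization bound on every iterate.

The present paper improves that theorem in four respects.

1. The diameter is removed. When the pairs update one at a time, under a utilization assumption like that of [1], no measure of network size remains.
2. A change of scaling removes the dependence on the number of active paths and makes the bound linear in $1/\epsilon$.
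3. Outdated information is allowed, at the cost of a factor $\nu$. A lower bound shows that the order $\nu/\epsilon$ cannot be improved.
4. With modified link lengths and one logarithmic factor, the utilization assumption is needed only for the initial and optimal routings.

Some change to the statement in [1] is unavoidable. Section V gives a counterexample to it. Moreover, Theorem 2 shows that no stepsize or scaling gives a size-independent bound when all pairs update at once.

### B. Formulation of the Optimal Routing Problem

The network is a directed graph with $n$ nodes and $m$ links, and link $e$ has capacity $C_e>0$. Each origin-destination (OD) pair $w\in\mathcal W$ has a demand $r_w>0$. Its simple paths form the set $\mathcal P_w$. A routing is a vector of path flows $x_p\ge0$ with $\sum_{p\in\mathcal P_w}x_p=r_w$ for every $w$.

The flow on link $e$ is $F_e=\sum_{p\ni e}x_p$, and its utilization is $F_e/C_e$. A routing is *valid* if all utilizations are below one. The problem is to minimize

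$$D(F)=\sum_e\frac{F_e}{C_e-F_e}\tag{1}$$

over valid routings. The optimal link flows are denoted by $F^*$ and the optimal cost by $D^*$.

## II. THE PATH FORMULATED GRADIENT PROJECTION (PFGP) ALGORITHM

Each link is given a positive length, ordinarily its first derivative length (FDL) $C_e/(C_e-F_e)^2$. Let $d_p$ be the length of path $p$. A path is *active* if $x_p>0$.

In an *update*, a pair $w$ finds a shortest path $\bar p\in\mathcal P_w$, of length $\bar d$. From each of its active paths $p$ it moves the amount

$$y_p=\min\left\{x_p,\ \alpha\,\pi_p\,\frac{d_p-\bar d}{d_p}\right\}\tag{2}$$

to $\bar p$. Here $\alpha$ is the stepsize, and the $\pi_p$ are positive weights on the active paths with $\sum_p\pi_p\le r_w$. This is the PFGP iteration of [1], [2] with scaling factor $d_p/\pi_p$. Two choices of weights are of interest.

*Second derivative scaling.* Let $H_{pp}$ be the sum of the second derivatives of the link costs along $p$. Take $\pi_p$ proportional to $d_p/H_{pp}$, with sum $r_w$. Then

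$$y_p=\min\{x_p,\ \alpha_wH_{pp}^{-1}(d_p-\bar d)\},\qquad \alpha_w=\frac{\alpha r_w}{\sum_{p'\text{ active}}d_{p'}/H_{p'p'}}.\tag{3}$$

Apart from the stepsize, this is the update analyzed in [1].

*Flow scaling.* Take $\pi_p=x_p$. For $\alpha\le1$,

$$y_p=\alpha\,x_p\,(d_p-\bar d)/d_p.\tag{4}$$

The form of (4) is not new. It is used in the gap-based traffic assignment method of Lu, Mahmassani and Zhou [3], and it resembles the migration rule of Fischer, Räcke and Vöcking [4].

## III. GENERAL TIME COMPLEXITY ISSUES

### A. Basics

An *iteration* consists of one update by every pair. It requires one shortest path computation per pair and adds at most one active path per pair. As in [1], the difficult quantity is the number $N_I$ of iterations needed to reach relative error $\epsilon$.

Estimates based on Euclidean norms and Hessian eigenvalues bring in the number of pairs and the number of hops. Neither tool is used here. Changes of flow are weighted by link length and summed, while the flows themselves are bounded by the capacities. A long path then enters the progress terms and the error terms in the same proportion.

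### B. Serial Versus Distributed Time Complexities

One model covers both kinds of implementation. Number the updates $t=1,2,\dots$, listing simultaneous updates in any order. Let $r_t$ be the demand of the pair that performs update $t$. Let $F(t)$ be the link flows after that update, with $F(0)$ the initial flows, and put $\Delta_e(t)=F_e(t)-F_e(t-1)$.

Update $t$ computes the length of link $e$ from a possibly outdated reading $F_e(\tau_e(t))$, where $0\le\tau_e(t)<t$. The changes to $e$ that are missing from this reading are those of the updates in

$$\mathcal J_e(t)=\{s:\ \tau_e(t)<s\le t,\ \Delta_e(s)\ne0\}.$$

The *concurrency* $\nu\ge1$ is any number such that

$$\sum_{s\in\mathcal J_e(t)}r_s\le\nu C_e\qquad\text{for all }e,t.\tag{5}$$

For the usual implementations, $\nu$ may be taken as the larger of one and the following quantity.

- One pair at a time, with current readings: $\max_wr_w/\min_eC_e$.
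- One origin at a time: the largest total demand of an origin, divided by $\min_eC_e$.
- All pairs at once: $\sum_wr_w/\min_eC_e$.

## IV. THE COMPLEXITY OF THE CONVERGENCE RATE

### A. Notation

$\mathcal T_k$ : The updates of iteration $k\ge0$, namely $k|\mathcal W|+1,\dots,(k+1)|\mathcal W|$.

$F^{(k)}$ : The link flows $F(k|\mathcal W|)$ at the start of iteration $k$.

$E^{(k)}$ : The relative error $(D(F^{(k)})-D^*)/D^*$.

$a^{(k)}$ : The largest number of active paths of any pair at the start of iteration $k$.

$\mu$ : The ratio $C_{\max}/C_{\min}$ of the largest capacity to the smallest.

$\sigma$ : The margin $(1-\rho)/2$, where $\rho$ is given in (A2) below.

The analysis uses a cost that is finite for all flows. For a parameter $q\ge2/\sigma$, define

$$\theta(u)=\begin{cases}(1-u)^{-2},&0\le u\le1-\sigma,\\ \sigma^{-2}\exp\big(q(u-1+\sigma)\big),&u>1-\sigma,\end{cases}$$

$$\ell_e(z)=\frac{\theta(z/C_e)}{C_e},\qquad \hat D(F)=\sum_e\int_0^{F_e}\ell_e(z)\,dz,\qquad \hat E^{(k)}=\frac{\hat D(F^{(k)})-D^*}{D^*}.\tag{6}$$

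At utilizations up to $1-\sigma$, $\ell_e$ is the FDL and $\hat D=D$. A quadratic continuation of the cost is discussed in [1]. Exponential link lengths go back to Shahrokhi and Matula [5].

### B. Assumptions

**(A1)** Every pair updates exactly once per iteration, in an arbitrary order that may change between iterations. Condition (5) holds, and $\tau_e(t)\ge(k-1)|\mathcal W|$ for $t\in\mathcal T_k$.

**(A2)** All utilizations of the initial routing and of the optimal routing are at most $\rho<1$.

**(A3)** The stepsize is $\alpha=1/(8q\nu)$. In iteration $k$ the weights satisfy $\pi_p\ge\zeta^{(k)}x_p$, where $0<\zeta^{(k)}\le1$.

Assumption (A1) lets an iteration begin before the results of the previous one are known. Assumption (A2) places no restriction on the intermediate routings. The scaling enters the results only through

$$Z^{(k)}=\sum_{i=0}^{k-1}\zeta^{(i)}.$$

### C. The Dynamics of the Error

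The first lemma gives a recurrence for an upper bound on the error. Its proof occupies the Appendix. The second lemma solves the recurrence.

**Lemma 1:** Suppose that (A1)–(A3) hold and that the algorithm uses the lengths $\ell_e$ of (6).

(i) $\hat D(F(t))\le D(F^{(0)})$ for every $t$.

(ii) Suppose also that every $F^{(k)}$ is valid. Then there are numbers $\psi^{(k)}\ge\hat E^{(k)}\ge0$, with $\psi^{(0)}=E^{(0)}$, such that

$$\psi^{(k+1)}\le\psi^{(k)}-\frac{\sigma\zeta^{(k)}}{288\,q\nu}\cdot\frac{(\psi^{(k)})^2}{1+\psi^{(k)}}.\tag{7}$$

**Lemma 2:** Under the hypotheses of Lemma 1(ii), for any $\epsilon>0$, $\hat E^{(k)}\le\epsilon$ whenever

$$Z^{(k)}\ge\frac{288\,q\nu}{\sigma}\left(\frac2\epsilon+\ln(1+E^{(0)})\right).$$

*Proof:* Suppose that $\psi^{(k)}>\epsilon$. By (7), all earlier terms also exceed $\epsilon$. The function $h(z)=1/z-\ln z$ is convex and decreasing, with $h'(z)=-(1+z)/z^2$. Hence (7) gives

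$$h(\psi^{(i+1)})\ge h(\psi^{(i)})+\frac{\sigma\zeta^{(i)}}{288\,q\nu}\qquad(i<k).$$

Summing over $i$ yields

$$\frac{\sigma Z^{(k)}}{288\,q\nu}<h(\epsilon)-h(E^{(0)})\le\frac1\epsilon+\ln\frac1\epsilon+\ln E^{(0)}\le\frac2\epsilon+\ln(1+E^{(0)}),$$

contrary to the hypothesis. Thus $\hat E^{(k)}\le\psi^{(k)}\le\epsilon$. □

### D. The Main Results

For $\epsilon>0$, put

$$K_\epsilon=\frac{2304}{(1-\rho)^2}\left(\frac2\epsilon+\ln(1+E^{(0)})\right).$$

**Theorem 1:** Let (A1)–(A3) hold on an arbitrary network.

(a) Let the algorithm use the FDLs, with $q=2/\sigma$, so that $\alpha=(1-\rho)/(32\nu)$. Suppose that every reading and every $F^{(k)}$ has utilization at most $\rho$. Then

$$E^{(k)}\le\epsilon\quad\text{whenever}\quad Z^{(k)}\ge\nu K_\epsilon.$$

(b) Let the algorithm use the lengths (6), with $q=(4/\sigma)\ln(3m)$. Then all utilizations stay below $(3+\rho)/4$ at all times, and

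$$E^{(k)}\le\epsilon\quad\text{whenever}\quad Z^{(k)}\ge2\ln(3m)\,\nu K_\epsilon.$$

In both parts the error is that of the true cost (1).

*Proof:* In (a), the FDLs that are read coincide with the lengths (6), every $F^{(k)}$ is valid, and $E^{(k)}=\hat E^{(k)}$. Apply Lemma 2, noting that $288q/\sigma=2304/(1-\rho)^2$.

In (b), Lemma 1(i) and Proposition 1(iii) of the Appendix show that all utilizations stay below $1-\sigma/2=(3+\rho)/4$, and that $E^{(k)}\le\hat E^{(k)}$. Apply Lemma 2 with $q$ larger by the factor $2\ln(3m)$. □

*Bounding $Z^{(k)}$*

**Lemma 3:** Flow scaling satisfies the weight condition of (A3) with $\zeta^{(k)}=1$. In the setting of Theorem 1(a), second derivative scaling satisfies it with $\zeta^{(k)}=(1-\rho)/(\mu a^{(k)})$.

*Proof:* The first claim is immediate. For the second, the ratio of the first to the second derivative of a link cost is $(C_e-F_e)/2$. This lies between $(1-\rho)C_{\min}/2$ and $C_{\max}/2$, and therefore so does $d_p/H_{pp}$. Hence $\pi_p\ge r_w(1-\rho)/(\mu a^{(k)})$, and $r_w\ge x_p$. □

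*A Matching Lower Bound*

Call an algorithm a *simultaneous shortest path method* if the routing at the start of iteration $k$ uses only initial paths and paths of minimum FDL at one of $F^{(0)},\dots,F^{(k-1)}$. This class includes all-at-once PFGP with any stepsizes and scaling. It also includes methods that optimize exactly over all paths generated so far. The argument below adapts the sparsity lower bound for the Frank–Wolfe method [6].

**Theorem 2:** Let $\nu\ge1$ be an integer and $0<\epsilon\le1/26$. There is a network of diameter 4, with $\nu$ pairs of demand $1/2$ and capacities in $[1-\epsilon,1]$, together with a shortest hop initial routing, such that:

(i) every simultaneous shortest path method needs $N_I\ge\nu/(26\epsilon)\ge n/26$;

(ii) all-at-once PFGP with flow scaling and $\alpha=1/(128\nu)$ satisfies the hypotheses of Theorem 1(a) with $\rho=3/4$ and concurrency $\nu$, and has $N_I=O(\nu/\epsilon)$.

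*Proof:* Join origins $s_1,\dots,s_\nu$ to a node $A$, and destinations $t_1,\dots,t_\nu$ to a node $B$, by links of capacity one. Join $A$ to $B$ by $J=\lceil\nu/(2\epsilon)\rceil$ disjoint two-link *routes*. The two links of a route have the same capacity. The first $\nu$ routes have capacity one, and the others have distinct capacities in $[1-\epsilon,1)$.

Add the reverse of every link, which creates no new simple path for any pair. The diameter is 4, and $n=2\nu+J+2\le\nu/\epsilon$. Initially pair $i$ uses route $i$.

(i) Call a route *open* once it is initial or has been on a path of minimum FDL. Routes that are not open carry no flow, so their lengths are distinct. All pairs rank the routes in the same way. Hence each iteration opens at most one route, and $F^{(k)}$ uses at most $N=\nu+k$ routes.

The $2\nu$ access links that carry flow cost one each. By Jensen's inequality,

$$D(F^{(k)})\ge2\nu+\frac{\nu}{1-\nu/(2N)}\ge3\nu\left(1+\frac{\nu}{6N}\right).$$

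Spreading the traffic evenly puts at most $\epsilon$ on each route, so

$$D^*\le2\nu+\frac{\nu}{1-2\epsilon}\le3\nu(1+\epsilon).$$

Thus $E^{(k)}\le\epsilon$ requires $\nu/(6N)\le2\epsilon+\epsilon^2\le13\epsilon/6$. It follows that $k\ge\nu/(13\epsilon)-\nu\ge\nu/(26\epsilon)$.

(ii) Condition (5) holds because the total demand is $\nu/2$. In any routing, one of the first $\nu$ routes carries at most $1/2$ and so has length at most 8. A route of utilization $u$ has length at least $2/(1-u)^2$. Every shortest route therefore has utilization at most $1/2$.

The optimum uses only shortest routes. An iteration adds flow only to shortest routes, and it moves at most $\alpha\nu/2=1/256$ in all. Hence no utilization exceeds $3/4$. Finally, $D(F^{(0)})=4\nu$ and $D^*\ge3\nu$, so $E^{(0)}\le1/3$. □

### E. Summary of the Results

For the corollaries, let each pair start on one shortest hop path, of $h_w$ hops, as in [1]. Under (A2),

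$$D(F^{(0)})\le\frac{\sum_wr_wh_w}{(1-\rho)C_{\min}},\qquad D^*\ge\frac{\sum_wr_wh_w}{C_{\max}}.$$

Hence $1+E^{(0)}\le\mu/(1-\rho)$, and $K_\epsilon$ is bounded in terms of $\epsilon$, $\rho$ and $\mu$ alone. Also $r_w\le C_{\max}$, so $\nu\le\mu$ may be used when the pairs update one at a time with current readings.

The corollaries follow from Theorem 1 and Lemma 3. The third also uses $a^{(k)}\le k+1$, $\sum_{i=1}^k1/i\ge\ln k$ and $\sum_{i=1}^ki^{\gamma-1}\ge k^\gamma$.

**Corollary 1:** With flow scaling, under the hypotheses of Theorem 1(a),

$$N_I\le\lceil\nu K_\epsilon\rceil=O\left(\frac{\nu}{(1-\rho)^2}\Big(\frac1\epsilon+\ln\frac{\mu}{1-\rho}\Big)\right)\qquad(0<\epsilon\le1).$$

**Corollary 2:** With flow scaling, under the hypotheses of Theorem 1(b), every routing produced is valid and $N_I\le\lceil2\ln(3m)\,\nu K_\epsilon\rceil$.

**Corollary 3:** With second derivative scaling, under the hypotheses of Theorem 1(a), put $Y=\mu\nu K_\epsilon/(1-\rho)$. Then $N_I\le\lceil\exp Y\rceil$. If $a^{(k)}\le(k+1)^{1-\gamma}$ for all $k$ and some $0<\gamma\le1$, then $N_I\le\lceil Y^{1/\gamma}\rceil$.

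Corollary 3 has the form of the corollaries of [1], but it needs no random graph hypothesis and involves no diameter.

## V. COMPARISON WITH PREVIOUS RESULTS AND CONCLUSIONS

### A. Comparison with Previous Results

*The theorem of [1].* That theorem concerns all-at-once updates with a stepsize proportional to $1/|\mathcal W|$. The following example shows that it fails as stated.

Take $M$ disjoint copies of a pair with demand $1/2$ and two disjoint two-link paths, with all capacities equal to one. Attach all origins to one extra node, and add the reverse of every link. The diameter is at most 6, and each pair still has exactly two simple paths. Start each pair on one path. The largest utilization is then $1/2$ over any run. With the stepsize constants of [1] fixed, its bound on $N_I$ is independent of $M$.

The stepsize of [1] is at most $1/(96M)$ here. Since $d_p-\bar d\le6$ and $H_{pp}\ge4$, a pair moves at most $1/(64M)$ per iteration. During the first $6M$ iterations its second path therefore carries less than $1/10$. The cost of each copy is then at least $14/9$, against an optimum of $4/3$. Thus $E^{(k)}\ge1/6$ for all $k\le6M$.

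The difficulty lies in Proposition 6 of [1]. In this example, at $k=0$ and with the optimum as comparison point, its left side has order $M$ and its right side has order $\sqrt M$.

*Other analyses of gradient projection.* The same authors later obtained a bound of order $\epsilon^{-2}d\,N_{\max}$, where $N_{\max}$ is the largest number of paths sharing a link [7]. If at most $N_{\max}$ pairs alter any one link in an iteration, all-at-once updating has $\nu\le\mu N_{\max}$. For fixed $\rho$ and $\mu$, Corollary 1 then gives $O(N_{\max}/\epsilon)$ with flow scaling, and it gives $O(1/\epsilon)$ for one pair at a time.

Tsitsiklis and Bertsekas [8] proved asynchronous convergence. Linear rates were proved by Bertsekas and Gafni [9] and, asynchronously, by Luo and Tseng [10], with constants that depend on the instance. Proposition 4 below follows [8] in absorbing delay errors into the descent, with the terms here weighted by demand.

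*Block Frank–Wolfe methods.* The closest rate is that of Lacoste-Julien, Jaggi, Schmidt and Pletscher [11], applied to traffic assignment in [12]. It concerns blocks drawn independently at random and costs of bounded curvature. In that setting, bounding the block curvatures by hop counts yields a size-independent $O(1/\epsilon)$ number of passes in expectation. Theorem 1 is deterministic and holds for every order and for outdated readings. Its part (b) also handles the unbounded curvature of (1).

For deterministic orders, the bounds of [13], [14] contain the Lipschitz constant of the full gradient times the squared diameter of the feasible set. Relative to $D^*$, this product grows with the number of pairs that can share a link. The plan of combining a descent estimate with an error estimate over one pass is common to those papers and this one.

*Multicommodity flow methods.* Radzik [15] and Garg and Könemann [16] process commodities in turn for the maximum concurrent flow objective, using $\epsilon^{-2}$ passes up to logarithmic factors. Awerbuch and Khandekar [17] update simultaneously, in a number of rounds proportional to the path length.

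The accelerated methods of [18] have error of order $1/k^2$, with constants that grow with the number of pairs and the path length. They spread flow over all paths, so Theorem 2 does not apply to them. Their bound is the better one on a fixed network when $\epsilon$ is very small.

### B. Conclusions

With flow scaling, and for fixed bounds on the utilization and the initial error, the worst-case number of PFGP iterations has order $\nu/\epsilon$. It is governed by the amount of demand that is rerouted concurrently. The diameter and the number of active paths play no role. This is a bound on iterations, and a serial iteration still performs $|\mathcal W|$ updates in sequence.

Three questions are left open: whether the exponent of $1-\rho$ is the best possible, whether the logarithm in Theorem 1(b) is needed, and whether second derivative scaling has a size-independent polynomial bound with no hypothesis on the active paths.

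## APPENDIX

Five propositions are proved, followed by Lemma 1. Assumptions (A1)–(A3) hold throughout, and the algorithm uses the lengths (6). Note that $\sigma\le1/2$, $q\alpha\le1/8$ and $\alpha\le1$.

**Additional Notation:**

$\tilde\ell_e(t)$ : The length $\ell_e(F_e(\tau_e(t)))$ used by update $t$.

$S_t,\Gamma_t,R_t$ : The quantities $\sum_py_p(d_p-\bar d)$, $\sum_px_p(d_p-\bar d)$ and $r_t\bar d$ of update $t$, with $x_p$ taken before the update.

$S^{(k)}$ : The sum of $S_t$ over $\mathcal T_k$, with $\mathcal T_{-1}=\emptyset$ and $S^{(-1)}=0$.

$\phi$ : The increasing function $\phi(z)=z^2/(1+z)$, $z\ge0$.

$\beta$ : The constant $8/7$.

**Proposition 1:**

(i) For $0\le z\le z'$,

$$\ell_e(z)\le\ell_e(z')\le\exp\big(q(z'-z)/C_e\big)\,\ell_e(z),\qquad \ell_e(z')-\ell_e(z)\le\frac q{C_e}\ell_e(z')(z'-z).$$

(ii) $F^*$ minimizes $\hat D$ over all routings, $\hat D(F^*)=D^*$, and $\hat D((1+\sigma)F^*)\le3D^*$.

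(iii) If $q=(4/\sigma)\ln(3m)$ and $\hat D(F)\le D(F^{(0)})$, then all utilizations of $F$ are below $1-\sigma/2$, and $D(F)\le\hat D(F)$.

*Proof:* (i) The function $\theta$ is continuous, and $0\le(\ln\theta)'\le q$ on both of its pieces.

(ii) The convex function $\hat D$ agrees with $D$ near $F^*$, which gives the first two claims. An optimal utilization satisfies $u\le1-2\sigma$. Hence $(1+\sigma)u\le1-\sigma$ and $1-(1+\sigma)u\ge(1-u)/2$. Each link cost therefore grows by a factor of at most $2(1+\sigma)\le3$.

(iii) By (A2), $D(F^{(0)})\le m/(2\sigma)$. A link of utilization at least $1-\sigma/2$ would alone contribute at least

$$\int_{1-3\sigma/4}^{1-\sigma/2}\theta(u)\,du\ge\frac{\exp(q\sigma/4)}{4\sigma}=\frac{3m}{4\sigma}$$

to $\hat D(F)$, which is impossible. On $[1-\sigma,1-\sigma/2]$ the logarithmic derivative of $(1-u)^{-2}$ is at most $4/\sigma\le q$. Thus $\theta(u)\ge(1-u)^{-2}$ for all $u\le1-\sigma/2$, and integration gives $D(F)\le\hat D(F)$. □

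**Proposition 2:** Every update $t\in\mathcal T_k$ satisfies:

(i) $|\Delta_e(t)|\le\alpha r_t$ for all $e$;

(ii) $\sum_e\tilde\ell_e(t)\Delta_e(t)^2\le2\alpha r_tS_t$;

(iii) $\sum_e\tilde\ell_e(t)|\Delta_e(t)|\le S_t+2\sqrt{\alpha R_tS_t}$;

(iv) $\alpha\zeta^{(k)}\Gamma_t^2\le S_t(\Gamma_t+R_t)$.

*Proof:* Put $g_p=(d_p-\bar d)/d_p\in[0,1)$. Let $\chi_{ep}$ equal one if $e$ lies on exactly one of $p$ and $\bar p$, and zero otherwise. Then

$$|\Delta_e(t)|\le\sum_py_p\chi_{ep},\qquad\sum_e\tilde\ell_e(t)\chi_{ep}\le d_p+\bar d\le2d_p.$$

The inequality $y_p\le\alpha\pi_pg_p$ gives (i). It also gives

$$\sum_p\frac{y_p^2d_p}{\pi_p}\le\alpha\sum_py_pg_pd_p=\alpha S_t.\tag{A.1}$$

By the Cauchy–Schwarz inequality, $\Delta_e(t)^2\le r_t\sum_p\chi_{ep}y_p^2/\pi_p$. Multiplying by $\tilde\ell_e(t)$, summing over $e$ and using (A.1) proves (ii).

The left side of (iii) is at most $\sum_py_p(d_p+\bar d)=S_t+2\bar d\sum_py_p$. By the Cauchy–Schwarz inequality, $\bar d\le d_p$ and (A.1),

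$$\Big(\bar d\sum_py_p\Big)^2\le r_t\bar d\sum_p\frac{y_p^2\bar d}{\pi_p}\le\alpha R_tS_t.$$

This proves (iii).

Finally, (2) and (A3) give $y_p\ge\alpha\zeta^{(k)}x_pg_p$, so $S_t\ge\alpha\zeta^{(k)}\sum_px_pd_pg_p^2$. Since $\Gamma_t=\sum_px_pd_pg_p$ and $\sum_px_pd_p=\Gamma_t+R_t$, the Cauchy–Schwarz inequality gives (iv). □

**Proposition 3:** Let $I_e(t)$ be the smallest interval containing $F_e(\tau_e(t)),\dots,F_e(t)$. Any two values of $\ell_e$ on $I_e(t)$ differ by a factor of at most $\beta$.

*Proof:* By Proposition 2(i) and (5), the length of the interval is at most

$$\sum_{s\in\mathcal J_e(t)}|\Delta_e(s)|\le\alpha\nu C_e=\frac{C_e}{8q}.$$

Apply Proposition 1(i) and $\exp(1/8)<8/7$. □

**Proposition 4:** $\hat D(F(t))\le\hat D(F(0))$ for all $t$. Moreover, for all $k$,

$$\hat D(F^{(k+1)})-\hat D(F^{(k)})\le-\tfrac23S^{(k)}+\tfrac16S^{(k-1)}.$$

*Proof:* Since $\sum_e\tilde\ell_e(t)\Delta_e(t)=-S_t$, update $t$ changes $\hat D$ by $-S_t+\eta_t$, where

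$$\eta_t=\sum_e\int_{F_e(t-1)}^{F_e(t)}\big(\ell_e(z)-\tilde\ell_e(t)\big)\,dz.$$

Let $L_e(t)$ be the maximum of $\ell_e$ on $I_e(t)$. By Proposition 1(i),

$$\eta_t\le\sum_e\frac q{C_e}L_e(t)\,|\Delta_e(t)|\sum_{s\in\mathcal J_e(t)}|\Delta_e(s)|.$$

Proposition 3 gives $L_e(t)\le\beta\tilde\ell_e(t)$. For $s\in\mathcal J_e(t)$, the point $F_e(s)$ lies in both $I_e(t)$ and $I_e(s)$, so also $L_e(t)\le\beta^2\tilde\ell_e(s)$.

Put $b_e(t)=\tilde\ell_e(t)\Delta_e(t)^2/r_t$. By Proposition 2(ii), $\sum_eb_e(t)\le2\alpha S_t$. The inequality

$$2|\Delta_e(t)||\Delta_e(s)|\le\frac{r_s}{r_t}\Delta_e(t)^2+\frac{r_t}{r_s}\Delta_e(s)^2$$

now gives

$$\eta_t\le\frac{q\beta^2}2\sum_{e:\,\Delta_e(t)\ne0}\ \sum_{s\in\mathcal J_e(t)}\left(\frac{r_s}{C_e}b_e(t)+\frac{r_t}{C_e}b_e(s)\right).\tag{A.2}$$

Charge the first term in parentheses to update $t$ and the second to update $s$. By (5), the charges of the first kind to update $t$ total at most

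$$q\beta^2\nu\alpha S_t=\tfrac8{49}S_t\le\tfrac16S_t.$$

For the second kind, fix $e$ and $s$, and consider the updates $t$ with $\Delta_e(t)\ne0$ and $s\in\mathcal J_e(t)$. By (A1) there are finitely many. If $t'$ is the last of them, they all belong to $\mathcal J_e(t')$, so their demands total at most $\nu C_e$. The charges of the second kind to update $s$ therefore also total at most $S_s/6$.

Since $s\le t$ in (A.2), summing over any initial sequence of updates proves the first claim. For $t\in\mathcal T_k$, (A1) places $s$ in $\mathcal T_{k-1}\cup\mathcal T_k$. Hence $\sum_{t\in\mathcal T_k}\eta_t\le\frac13S^{(k)}+\frac16S^{(k-1)}$, which proves the second. □

**Proposition 5:** If $F^{(k)}$ is valid, then

$$S^{(k-1)}+S^{(k)}\ge\frac{\alpha\sigma\zeta^{(k)}}8\,D^*\,\phi(\hat E^{(k)}).$$

*Proof:* Write $S=S^{(k-1)}+S^{(k)}$, $\zeta=\zeta^{(k)}$ and $\mathcal T=\mathcal T_{k-1}\cup\mathcal T_k$. Let $\lambda_e=\ell_e(F_e^{(k)})$, and define

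$$G=\langle\lambda,F^{(k)}-F^*\rangle,\qquad P=\langle\lambda,F^*\rangle,\qquad\Gamma=\sum_{t\in\mathcal T_k}\Gamma_t,$$

$$V_e=\sum_{s\in\mathcal T}\big|\ell_e(F_e(s))-\ell_e(F_e(s-1))\big|,\qquad U=\sum_eC_eV_e,\qquad X=\Gamma+2U.$$

Throughout iterations $k-1$ and $k$, the current length of $e$ is within $V_e$ of $\lambda_e$. By (A1) and Proposition 3, respectively,

$$|\tilde\ell_e(t)-\lambda_e|\le V_e\quad(t\in\mathcal T_k),\qquad\tilde\ell_e(s)\le\beta(\lambda_e+V_e)\quad(s\in\mathcal T).\tag{A.3}$$

*Step 1: $X$ bounds the error.* Let $f_w$ and $f_w^*$ be the link flows of pair $w$ at the start of iteration $k$ and in an optimal routing. If $w$ performs update $t$, each of its paths has length at least $\bar d$, so

$$R_t\le\langle\tilde\ell(t),f_w^*\rangle.\tag{A.4}$$

For $t\in\mathcal T_k$, the flow of $w$ just before the update is still $f_w$. Hence $\Gamma_t\ge\langle\tilde\ell(t),f_w-f_w^*\rangle$. Summing and using (A.3) gives

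$$\Gamma\ge G-\sum_eV_e(F_e^{(k)}+F_e^*)\ge G-2U.$$

Together with the convexity of $\hat D$, this yields

$$X\ge G\ge\hat E^{(k)}D^*\ge0.\tag{A.5}$$

*Step 2: a bound on $P$.* By convexity and Proposition 1(ii),

$$3D^*\ge\hat D((1+\sigma)F^*)\ge\hat D(F^{(k)})+\sigma P-G\ge D^*+\sigma P-X.$$

Put $B=2(D^*+X)/\sigma$. Then

$$\Gamma+U+P\le X+P\le B.\tag{A.6}$$

Since $F_e^*\le C_e$, (A.3) and (A.4) also give

$$\sum_{t\in\mathcal T_k}R_t\le P+U,\qquad\sum_{s\in\mathcal T}R_s\le2\beta(P+U)\le2\beta B.\tag{A.7}$$

*Step 3: a bound on $X$ in terms of $S$.* Put $Q=\sqrt{SB/(\alpha\zeta)}$. Proposition 2(iv), the Cauchy–Schwarz inequality, (A.7) and (A.6) give

$$\Gamma\le\sqrt{S^{(k)}(\Gamma+P+U)/(\alpha\zeta)}\le Q.$$

By Propositions 1(i) and 3, the term of $V_e$ with index $s$ is at most $q\beta\tilde\ell_e(s)|\Delta_e(s)|/C_e$. Proposition 2(iii), the Cauchy–Schwarz inequality and (A.7) then give

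$$U\le q\beta\left(S+2\sqrt{2\beta\alpha SB}\right)\le\frac17\left(\frac QB+\frac{13}4\right)Q.$$

The last step uses $SB\le\alpha Q^2$, $q\alpha\beta\le1/7$ and $2\sqrt{2\beta}<13/4$.

Suppose that $Q<X/2$. Since $B\ge2X$, this gives $Q/B\le1/4$, hence $U\le Q/2$ and $X=\Gamma+2U\le2Q$, a contradiction. Therefore $Q\ge X/2$, and

$$S=\frac{\alpha\zeta Q^2}B\ge\frac{\alpha\sigma\zeta}8\cdot\frac{X^2}{D^*+X}=\frac{\alpha\sigma\zeta}8\,D^*\,\phi(X/D^*).$$

The claim follows from (A.5). □

**Proof of Lemma 1:** By (A2), $\hat D(F(0))=D(F^{(0)})$, so part (i) is contained in Proposition 4. For part (ii), define

$$\psi^{(k)}=\hat E^{(k)}+\frac5{12}\cdot\frac{S^{(k-1)}}{D^*}.$$

Then $\psi^{(0)}=E^{(0)}$, and $\psi^{(k)}\ge\hat E^{(k)}\ge0$ by Proposition 1(ii). With $S=S^{(k-1)}+S^{(k)}$, Proposition 4 gives

$$\psi^{(k)}-\psi^{(k+1)}\ge\frac S{4D^*}.$$

Since $0\le\phi'\le1$ and $\alpha\sigma\zeta^{(k)}\le1$, Proposition 5 gives

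$$\phi(\psi^{(k)})\le\phi(\hat E^{(k)})+\frac S{D^*}\le\frac9{\alpha\sigma\zeta^{(k)}}\cdot\frac S{D^*}.$$

Hence $\psi^{(k)}-\psi^{(k+1)}\ge\alpha\sigma\zeta^{(k)}\phi(\psi^{(k)})/36$. Substituting $\alpha=1/(8q\nu)$ gives (7). □
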